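# Adversarial Linear Contextual Bandits with Diverse Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what context diversity is worth when nothing else about a contextual bandit is benign. An adaptive adversary chooses the rewards. The benchmark is an arbitrary policy class, accessible only through an offline optimization oracle. The adversary also chooses the contexts, subject to one condition: their conditional law has density at most $1/\sigma$ with respect to a measure that the learner does not know. We give a polynomial-time algorithm with regret $\tilde O(\sqrt{KLT/\sigma})$ for $K$ arms, $T$ rounds and a class of log-size $L$. No algorithm, efficient or not, can improve this rate in general by more than logarithmic factors. The same algorithm handles arbitrarily large action sets with $d$-dimensional linear rewards, at the price of a factor polynomial in $d$.

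## 1 Introduction

A recommender system or a pricing engine observes a context, takes an action, and sees the outcome of that action only. Such systems rarely operate in a stationary world. The population of users drifts, partly in response to the system's own decisions, and no fixed model describes the rewards. The candidate policies are usually too numerous to list, so the learner can reach them only by solving offline optimization problems.

Some assumption on the contexts is then unavoidable. With worst-case contexts even thresholds on an interval cannot be learned, and optimization oracles are of limited help (Hazan and Koren, 2016). The usual remedy is to assume that contexts are i.i.d. A weaker premise is that they are *diverse*: their distribution may be steered, but it cannot be concentrated at will.

Wu, Yang and Shen (2020) showed that diversity can be an asset. With i.i.d. contexts, fixed linear rewards, a reward gap and a spanning condition, LinUCB has bounded regret. They closed by asking what diversity achieves in other settings, such as the perturbed adversary of Kannan et al. (2018).

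We answer this question for the smoothed adversary, the standard generalization of that model, with no stationarity, gap or spanning condition. Bounded regret is out of reach in this generality. We show that diversity alone yields $\sqrt T$ regret and reduces the problem to offline optimization. For general classes, the oracle-efficient bounds of Block et al. (2022, 2024) in this model are of order $T^{3/4}$, and they require a fixed, correctly specified reward function.

We make three contributions. First, we design an algorithm, Anchored FTPL, with $\tilde O(\sqrt T)$ regret when both contexts and rewards are adaptive. It needs neither the base measure nor the degree of diversity. It covers linear rewards on large action sets with no dependence on the number of actions.

Second, for finitely many arms we prove a matching lower bound. This determines the minimax regret, up to logarithms, jointly in the horizon, the number of arms, the complexity of the class and the diversity.

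Third, we introduce a method for analyzing adaptive contexts. The algorithm stores the contexts at which its decision is unstable. We show that every *set* of contexts has few unstable members. A permutation argument then shows that a diverse *sequence* cannot produce many unstable contexts, however it is steered.

## 2 Problem Formulation

There are $K$ arms, a measurable context space $\mathcal C$ and a known horizon $T\ge2$. For each context $c$ and arm $a$, a known set $\mathcal X(c,a)\subset\mathbb R^d$ contains the feature vectors with which the arm can be played.

In round $t$ a context $c_t$ is revealed. The adversary, knowing the past and $c_t$, secretly chooses $\theta_t(1),\dots,\theta_t(K)\in\mathbb R^d$. The learner picks an arm $a_t$ and a vector $x_t\in\mathcal X(c_t,a_t)$. It observes only a reward $y_t\in[-1,1]$, whose conditional mean given everything so far is $\theta_t(a_t)^\top x_t$.

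Two special cases are of main interest.

- With $d=1$ and $\mathcal X(c,a)=\{1\}$, this is the **$K$-armed contextual bandit with arbitrary bounded rewards**.
- With $K=1$, it is the **linear bandit with context-dependent action sets**, which may be exponentially large or infinite.

A policy $\pi$ maps each context $c$ to a pair $(a,x)$ with $x\in\mathcal X(c,a)$. We write $\pi_a(c)=x$ for the chosen arm and $\pi_{a'}(c)=0$ for the others. Let $\Pi$ be a class of policies. Let $\mathcal F_{t-1}$ contain everything that happened before round $t$.

**Assumption 1.**

1. **Bounded rewards:** $|\theta_t(a)^\top x|\le1$ for all $a$ and $x\in\mathcal X(c_t,a)$.
2. **Normalized features:** $\|x\|^2\le D$ on $\mathcal X(c,a)$, and the learner can sample from a distribution $\nu_{c,a}$ on $\mathcal X(c,a)$ with $\mathbb E[xx^\top]=I$. In particular $D\ge d$.
3. **Policy complexity:** For some $L\ge1$ and any $T$ contexts, there is $\Pi'\subset\Pi$ with $|\Pi'|\le e^L$ such that each $\pi\in\Pi$ has a $\pi'\in\Pi'$ with $\|\pi_a(c)-\pi'_a(c)\|\le1/T$ for all these $c$ and all $a$.
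4. **Offline oracle:** A fixed measurable oracle takes a list of triples $(c,a,g)$ with $g\in\mathbb R^d$ and returns a maximizer over $\Pi$ of $\sum g^\top\pi_a(c)$.
5. **Diverse contexts:** There are a probability measure $\mu$ and a number $\sigma\in(0,1]$ such that $\mathbb P[c_t\in E\mid\mathcal F_{t-1}]\le\mu(E)/\sigma$ for all $t$ and all measurable $E$.

Assumption 1.2 is a choice of coordinates, which may depend on $(c,a)$. For a compact set spanning $\mathbb R^d$, an optimal design gives $D=d$ (Kiefer and Wolfowitz, 1960). If the set is accessible only through linear optimization, a 2-approximate barycentric spanner gives $D=4d^2$ (Awerbuch and Kleinberg, 2008). In the $K$-armed case $d=D=1$.

Assumption 1.3 holds with $L=\max\{1,\ln|\Pi|\}$ for finite classes. It holds with $L=O(m\ln(KT))$ for $K$-armed classes of Natarajan dimension $m$. In the $K$-armed case, Assumption 1.4 is the usual cost-sensitive classification oracle.

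Assumption 1.5, also called $\sigma$-smoothness, is our only restriction on the arrival of contexts. The value $\sigma=1$ gives i.i.d. contexts. The learner knows none of $\mu$, $\sigma$ and $L$.

The regret against $\pi$ is
$$R_T(\pi)=\sum_{t=1}^T\sum_{a=1}^K\theta_t(a)^\top\pi_a(c_t)-\sum_{t=1}^Ty_t .$$
Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 3 Algorithm

The algorithm follows a perturbed leader (FTPL), with perturbations attached to stored contexts. Set
$$\ell=\lceil\log_2(KDT)\rceil,\qquad M=50d\ell,\qquad\gamma_0=\frac1{KT^2},\qquad b=\frac{MD}{\gamma_0}.$$
There are layers $j=0,\dots,\bar j$ with tolerances $\tau_j=2^j/T$, where $\bar j$ is the last index with $\tau_j\le1/2$. We describe a layer with tolerance $\tau$. Let $\kappa=\tau/(KD)$, and let $\Lambda$ be the smallest power of two with $\Lambda^2\ge8MD/\tau$.

**State.** The layer keeps a list $H$ of triples, which defines the score $G_H(\pi)=\sum_{(c,a,g)\in H}g^\top\pi_a(c)$. It also keeps a multiset $S$ of contexts, called *anchors*.

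**Perturbation.** Let $i=(c,a)$ range over all pairs of an anchor and an arm, and write $\pi_i=\pi_a(c)$. Independently for each $i$, draw $\xi_i\sim\mathcal N(0,I_d)$ and an independent scale $\lambda_i$ with
$$\mathbb P[\lambda_i=\lambda]=\frac1{2K\lambda^2}\quad\text{for }\lambda\in\{1,2,4,\dots,\Lambda\},$$
and $\lambda_i=0$ otherwise. The noise is shaped by positive definite matrices $B_i$ that solve the convex program
$$\Phi(H,S)=\min_{(B_i)}\ \mathbb E\max_{\pi\in\Pi}\Big[G_H(\pi)+\sum_i\lambda_i(B_i\xi_i)^\top\pi_i\Big]+\kappa\sum_i\Omega(B_i),\tag{1}$$
where
$$\Omega(B)=\frac{\|B\|_F^2}{2b^2}-\ln|\det(B/b)|-\frac d2 .$$
The *leader* $\hat\pi$ is the random maximizer that the oracle returns under the optimal matrices. We pass the perturbation terms to the oracle in uniformly random order, so that tie-breaking does not depend on how $S$ is indexed. Put $u_i=\hat\pi_i$ and $\Sigma_i=\mathbb E[u_iu_i^\top]$.

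**Instability.** The exploration rate of index $i$ is
$$\gamma_i=\min\Big\{\gamma\ge\gamma_0:\ \operatorname{tr}\big(B_i^{-2}(\Sigma_i+\gamma I)^{-1}\big)\le\frac\gamma{M\tau}\Big\}.\tag{2}$$
The trace measures the variance of a least-squares reward estimate relative to the perturbation. The instability of an anchor $c\in S$ is
$$p(c;H,S)=\min\Big\{1,\ \frac1\tau\sum_a\gamma_{(c,a)}\Big\}.$$

---

**Algorithm 1: Anchored FTPL**

Start with all $H_j$ and $S_j$ empty. In round $t$, observe $c_t$ and visit the layers $j=0,1,\dots,\bar j$ in turn.

1. Solve (1) and (2) for the state $(H_j,S_j+c_t)$. Denote the quantities of the new anchor by $\Sigma_a$ and $\gamma_a$, and let $\Gamma=\sum_a\gamma_a$.
2. With probability $p(c_t;H_j,S_j+c_t)$, **pass**: add $c_t$ to $S_j$ and go to the next layer.
3. Otherwise **serve** the round as follows, leave $S_j$ unchanged, and visit no further layer.
   - With probability $1-\Gamma$, draw a leader and play $\hat\pi(c_t)$. With probability $\gamma_a$, play arm $a$ with $x_t\sim\nu_{c_t,a}$. Observe $y_t$.
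   - Let $\bar V_a=(1-\Gamma)\Sigma_a+\gamma_aI$ and $g=My_t\bar V_{a_t}^{-1}x_t$. Round each coordinate of $g$ at random, without bias, to an adjacent multiple of $1/(DT)$, obtaining $\tilde g$.
   - With probability $1/M$, append $(c_t,a_t,\tilde g)$ to $H_j$.

If every layer passes, play arbitrarily.

---

A layer can serve only when $\Gamma<\tau\le1/2$, so step 3 is well defined. The following properties of (1) are proved in Appendix A.

**Proposition 1.** *The minimizer in (1) is unique and satisfies*
$$\mathbb E[\lambda_iu_i\xi_i^\top]=\kappa\big(B_i^{-1}-B_i/b^2\big)\quad\text{for all }i.\tag{3}$$
*Moreover, for every context $c$,*
$$\max_\pi G_H(\pi)\le\Phi(H,S)\le\Phi(H,S+c)\le\Phi(H,S)+\tau(1+2\ln b).\tag{4}$$

**Remark:** An anchor is unstable when its optimal perturbation is small compared with a typical reward estimate. By (3), a small $B_i$ means that the leader's action is strongly correlated with the noise $\xi_i$. A class of complexity $L$ cannot correlate with many independent noise vectors at once. Hence few anchors can be unstable at the same time.

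Because the matrices are recomputed from scratch, $p$ depends on the anchors only as a multiset. Their order of arrival can influence the state only through $H$. We keep just a $1/M$ fraction of the observations in order to limit this influence.

## 4 Analysis: General Action Sets

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies*
$$\sup_{\pi\in\Pi}\mathbb E[R_T(\pi)]\le C\,\ell^3D\sqrt{\frac{dKLT}\sigma}.$$
*If the sequence $(c_t,\theta_t)_{t\le T}$ is drawn before play begins, the same bound holds for $\mathbb E[\max_\pi R_T(\pi)]$. Both guarantees are attained by an implementation that uses $\mathrm{poly}(K,D,T)$ oracle calls and other operations.*

Here the other operations are real arithmetic, sampling, and evaluation of a policy at an observed context.

For $K$ arms the bound is $\tilde O(\sqrt{KLT/\sigma})$. For linear bandits with optimal designs it is $\tilde O(d^{3/2}\sqrt{LT/\sigma})$, whatever the size of the action sets.

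### 4.1 Sketch of the Proof of Theorem 1

The regret bound is proved in Appendix B, and the implementation is given in Appendix C. Let $N_j$ be the number of rounds that reach layer $j$.

**Served rounds.** When a layer serves, its potential $\Phi$ grows in expectation by at most the learner's reward plus $O(\ell\tau_j)$ (Lemma 1 and (4)). A pass raises $\Phi$ by $O(\ell\tau_j)$. Since $\Phi$ dominates the score of every policy, the layer has regret $O(\ell\tau_j\mathbb EN_j)$.

**Unstable members of a set.** In every state, the instabilities of all anchors sum to at most $n_j=\tilde O(dKD^2L/\tau_j^2)$ (Lemma 2).

**Unstable members of a sequence.** For $k$ rounds to pass, each of the $k$ contexts must be unstable among those stored up to its arrival. Suppose first that $H$ is fixed and that the contexts are i.i.d. from $\mu$. Removing them in reverse order shows that this has probability at most $n_j^k/k!$.

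Adaptivity costs a factor $\sigma^{-k}$, and the choice of rounds costs $T^k/k!$. The product is negligible once $k$ exceeds a constant times $\sqrt{Tn_j/\sigma}$. Accounting for $H$ adds $\mathbb EN_j/4$ (Lemma 3), so
$$\mathbb EN_{j+1}\le3\sqrt{Tn_j/\sigma}+1+\mathbb EN_j/4 .$$
The tolerance doubles from one layer to the next, while this bound on the number of rounds halves. Every layer therefore obeys the same regret bound.

## 5 Analysis: Finitely Many Arms and Perturbed Contexts

For finitely many arms, Theorem 1 is tight up to logarithms.

**Theorem 2.** *Let $K\ge2$, $m\ge1$ and $\sigma\le1/2$. There is a $K$-armed policy class with $L=m\ln(KT+1)$ such that, for every algorithm, some environment satisfying Assumption 1 gives*
$$\sup_{\pi\in\Pi}\mathbb E[R_T(\pi)]\ge\frac1{16}\min\Big\{T,\sqrt{\frac{mKT}\sigma}\Big\}.$$

The proof is in Appendix D. Thus the minimax regret over classes of complexity $L\ge\ln(KT+1)$ is $\tilde\Theta(\min\{T,\sqrt{KLT/\sigma}\})$. The hard environments have a fixed, noiseless reward function, and the lower bound allows unlimited computation. In the worst case, then, adversarial rewards and the restriction to an oracle together cost only logarithmic factors.

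The table compares oracle-efficient guarantees for $K$ arms and general finite or parametric classes. "Sampler" means that the learner must be able to draw from $\mu$.

| Work | Contexts | Rewards | Sampler | Rate |
|---|---|---|---|---|
| Agarwal et al. (2014) | i.i.d. | i.i.d. | no | $T^{1/2}$ |
| Syrgkanis et al. (2016) | i.i.d. | adversarial | yes | $T^{2/3}$ |
| Buzaglo and Hazan (2026) | i.i.d. | adversarial | no | $T^{2/3}$ |
| Banihashem and Hajiaghayi (2026) | i.i.d. | fixed before play | yes | $T^{1/2}$ |
| Block et al. (2022) | smooth | well specified | yes | $T^{3/4}$ |
| Block et al. (2024) | smooth | well specified | no | $T^{3/4}$ |
| Theorem 1 | smooth | adversarial, adaptive | no | $T^{1/2}$ |

The two results of Block et al. use oracles over reward functions rather than policies. Several of the earlier algorithms make far fewer oracle calls than ours.

We now return to the perturbed adversary. It chooses $\bar c_t\in\mathbb R^q$ adaptively with $\|\bar c_t\|\le\rho$. The context is $c_t=\bar c_t+\omega\zeta_t$, where $\zeta_t$ is a fresh standard Gaussian vector.

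**Corollary 1.** *Under Assumptions 1.1–1.4 and the perturbed adversary,*
$$\sup_\pi\mathbb E[R_T(\pi)]\le C\ell^3D\sqrt{dKLT}\,\min\Big\{\Big(1+\frac\rho\omega\Big)^{q/2},\ \exp\Big(\frac{\rho^2}{4\omega^2}+\frac\rho\omega\sqrt{\ln T}\Big)\Big\}.$$

The proof is in Appendix E. For fixed $\rho/\omega$, the second bound is $T^{1/2+o(1)}$ and has no explicit dependence on the dimension of the contexts.

## 6 Related Work

Diversity has mostly been studied for fixed linear rewards. Wu et al. (2020), Hao et al. (2020) and Papini et al. (2021) obtain bounded regret from spanning conditions and a gap. Bastani et al. (2021) and Kannan et al. (2018) show that diversity can make greedy play sufficient. These papers use the reward model to get guarantees stronger than ours on their instances. For example, the bounds of Kannan et al. are polynomial in $1/\omega$.

For finite policy classes, EXP4 has regret $O(\sqrt{KT\ln|\Pi|})$ but enumerates the class (Auer et al., 2002). Oracle-based methods for i.i.d. contexts and adversarial rewards progressed from $T^{3/4}$ (Rakhlin and Sridharan, 2016) to the rates in the table. The closest result is the $O(\sqrt{KT\log(2|\Pi|)}\log(2KT))$ bound of Banihashem and Hajiaghayi (2026). Theorem 1 removes their three requirements of i.i.d. contexts, a sampler and rewards fixed in advance, at the cost of further logarithms. Zhu et al. (2022) treat large linear action sets under a well-specified reward model. Wei (2026) studies perturbed leaders for linear bandits.

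Smoothed online learning was developed by Rakhlin et al. (2011) and Haghtalab et al. (2021). Block et al. (2022) and Haghtalab et al. (2022) gave oracle-efficient algorithms for a known base measure. For an unknown base measure and full feedback, Blanchard (2025) obtained agnostic guarantees, and Voitovych et al. (2026) obtained oracle-efficient ones. With bandit feedback, Block and Simchowitz (2022) reach $\sqrt T$ for noiseless piecewise linear rewards.

Several of our ingredients have precedents.

- Perturbed leaders and their potentials come from Kalai and Vempala (2005) and Abernethy et al. (2014). Versions that need no sampler appear in Buzaglo and Hazan (2026) and Voitovych et al. (2026).
- Banihashem and Hajiaghayi (2026) choose perturbation scales by minimization and compute them by stochastic gradient descent.
- The layers follow Auer (2002) and Chu et al. (2011). The reward estimator is the standard one for adversarial linear bandits (Bubeck et al., 2012).
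- Lemma 2 uses an offset maximal inequality, as in Liang et al. (2015).
- Lemma 3 combines the first-moment bound for increasing subsequences (Hammersley, 1972), backwards analysis (Seidel, 1993) and sample compression (Littlestone and Warmuth, 1986).
- Theorem 2 adapts to bandit feedback the threshold-type lower bounds for unknown base measures (Block et al., 2022; Blanchard, 2025).

## 7 Conclusions

Context diversity can replace both independence and a correct reward model. Under this one condition on the arrivals, an offline oracle suffices for $\sqrt T$ regret, and for finitely many arms the resulting rate is minimax optimal up to logarithms.

Three limitations remain. We do not claim that the dependence on $d$ is optimal. The running time is a polynomial of high degree. Finally, against an adversary that reacts to the learner, our bound holds for each fixed policy rather than for the best policy in hindsight.

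## References

- Abernethy, Lee, Sinha and Tewari (2014). Online linear optimization via smoothing. *COLT*.
- Agarwal, Hsu, Kale, Langford, Li and Schapire (2014). Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Awerbuch and Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- Banihashem and Hajiaghayi (2026). Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109.
- Bastani, Bayati and Khosravi (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*.
- Blanchard (2025). Agnostic smoothed online learning. *STOC*.
- Block, Dagan, Golowich and Rakhlin (2022). Smoothed online learning is as easy as statistical learning. *COLT*.
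- Block, Rakhlin and Shetty (2024). On the performance of empirical risk minimization with smoothed data. *COLT*.
- Block and Simchowitz (2022). Efficient and near-optimal smoothed online learning for generalized linear functions. *NeurIPS*.
- Bubeck, Cesa-Bianchi and Kakade (2012). Towards minimax policies for online linear optimization with bandit feedback. *COLT*.
- Buzaglo and Hazan (2026). Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760.
- Chu, Li, Reyzin and Schapire (2011). Contextual bandits with linear payoff functions. *AISTATS*.
- Haghtalab, Han, Shetty and Yang (2022). Oracle-efficient online learning for smoothed adversaries. *NeurIPS*.
- Haghtalab, Roughgarden and Shetty (2021). Smoothed analysis with adaptive adversaries. *FOCS*.
- Hammersley (1972). A few seedlings of research. *Sixth Berkeley Symposium*.
- Hao, Lattimore and Szepesvári (2020). Adaptive exploration in linear contextual bandit. *AISTATS*.
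- Hazan and Koren (2016). The computational power of optimization in online learning. *STOC*.
- Kalai and Vempala (2005). Efficient algorithms for online decision problems. *JCSS*.
- Kannan, Morgenstern, Roth, Waggoner and Wu (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.
- Kiefer and Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Liang, Rakhlin and Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
- Littlestone and Warmuth (1986). Relating data compression and learnability. Manuscript.
- Nemirovski, Juditsky, Lan and Shapiro (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*
- Papini, Tirinzoni, Restelli, Lazaric and Pirotta (2021). Leveraging good representations in linear contextual bandits. *ICML*.
- Rakhlin and Sridharan (2016). BISTRO: An efficient relaxation-based method for contextual bandits. *ICML*.
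- Rakhlin, Sridharan and Tewari (2011). Online learning: Stochastic, constrained, and smoothed adversaries. *NeurIPS*.
- Seidel (1993). Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*.
- Syrgkanis, Luo, Krishnamurthy and Schapire (2016). Improved regret bounds for oracle-based adversarial contextual bandits. *NeurIPS*.
- Voitovych, Block, Rakhlin and Shetty (2026). Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499.
- Wei (2026). Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818.
- Wu, Yang and Shen (2020). Stochastic linear contextual bandits with diverse contexts. *AISTATS*.
- Zhu, Foster, Langford and Mineiro (2022). Contextual bandits with large action spaces: Making contextual bandits practical. *ICML*.

# Supplementary Material

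## A Proof of Proposition 1

The penalty $\Omega(B)$ is the sum of $z^2/2-\ln z-1/2$ over the singular values $z$ of $B/b$, so it is nonnegative. On positive definite matrices it is $b^{-2}$-strongly convex, and it diverges at the boundary and at infinity. The first term of (1) is convex in $(B_i)$. By Jensen's inequality it is at least $\max_\pi G_H(\pi)$. This proves existence, uniqueness and the first inequality in (4).

Now allow arbitrary invertible matrices. Replacing $B_i$ by $(B_iB_i^\top)^{1/2}$ changes neither term of (1). The minimizer therefore remains optimal on this open set.

The first term is differentiable there. Indeed, given the scales, it integrates a Lipschitz function against Gaussian densities that are smooth in $(B_i)$. The matrices $\mathbb E[\lambda_iu_i\xi_i^\top]$ form a subgradient of this term, so they form its gradient. Since $\nabla\Omega(B)=B/b^2-B^{-\top}$, stationarity gives (3).

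Deleting an independent centered perturbation cannot increase the expected maximum, and $\Omega\ge0$. This proves the second inequality in (4).

For the third, keep the optimal matrices of $S$ and give the $K$ new indices the matrix $I/b$. Since $\mathbb E\lambda_i\le1/K$, the expected maximum grows by at most $\sqrt{dD}/b\le\tau$. The penalty grows by at most $2K\kappa d\ln b\le2\tau\ln b$. ∎

We record one consequence. With $Z_i=\lambda_iB_i\xi_i$, equation (3) gives
$$0\le\mathbb E[Z_i^\top u_i]=\kappa\big(d-\|B_i\|_F^2/b^2\big)\le\tau/K.\tag{5}$$
For the left inequality, note that deleting $Z_i$ lowers the expected maximum by a nonnegative amount. Evaluating at $\hat\pi$ shows that this amount is at most $\mathbb E[Z_i^\top u_i]$.

## B Proof of the Regret Bound in Theorem 1

### B.1 Bound the Regret over Served Rounds

**Lemma 1.** *Condition on the past, on $c_t$ and $\theta_t$, and on the event that a layer with state $(H,S)$ serves round $t$. Let $H'$ be its updated list. Then*
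$$\mathbb E\,\Phi(H',S)\le\Phi(H,S+c_t)+\mathbb E\,y_t+430\tau .$$

*Proof.* Write $\Phi^+=\Phi(H,S+c_t)$ and $\theta_a=\theta_t(a)$. Hold the optimal matrices of $(H,S+c_t)$ fixed, and index the terms of the new anchor by $a$.

Let $h_a(v)$ be the objective in (1) when $Z_a$ is replaced by a fixed vector $v$. Then $h_a$ is convex and $h_a(0)\le\mathbb Eh_a(Z_a)=\Phi^+$. Let $u^0_a$ be the expectation of $\pi_a(c_t)$ for the maximizer $\pi$ at $v=0$. This vector is a subgradient of $h_a$ at $0$. Therefore
$$\varphi_a(v)=h_a(v)-h_a(0)-v^\top u_a^0$$
is convex and nonnegative, with $\varphi_a(0)=0$.

*Step 1: $\varphi_a$ grows at most quadratically.* Evaluating at $\hat\pi$ gives $h_a(0)\ge\Phi^+-\mathbb E[Z_a^\top u_a]$. By (5),
$$\mathbb E\varphi_a(Z_a)\le\tau/K.\tag{6}$$
Hence $\mathbb E\varphi_a(\lambda B_a\xi)\le2\tau\lambda^2$ for each $\lambda\in\{1,2,4,\dots,\Lambda\}$.

Suppose $0<\|B_a^{-1}v\|\le\lambda$, and let $e$ be the unit vector along $B_a^{-1}v$. Apply Jensen's inequality conditionally on $e^\top\xi$, and use that $\varphi_a$ is nondecreasing along rays from $0$. This gives
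$$\mathbb E\varphi_a(\lambda B_a\xi)\ge\mathbb E\varphi_a\big(\lambda(e^\top\xi)B_ae\big)\ge\mathbb P[e^\top\xi\ge1]\,\varphi_a(v)\ge\varphi_a(v)/7 .$$
Taking the smallest admissible $\lambda$, we obtain
$$\varphi_a(v)\le56\tau\big(\mathbf 1\{v\ne0\}+\|B_a^{-1}v\|^2\big)\quad\text{whenever }\|B_a^{-1}v\|\le\Lambda.\tag{7}$$

*Step 2: the size of the update.* Let $g_a$ equal the unrounded vector $g$ if $a_t=a$ and a triple is appended, and let $g_a=0$ otherwise. At most one $g_a$ is nonzero. Since $\bar V_a=\mathbb E[\mathbf 1\{a_t=a\}x_tx_t^\top]$, we have $\mathbb Eg_a=\theta_a$.

Because $\Gamma<\tau\le1/2$, we have $\bar V_a\succeq(\Sigma_a+\gamma_aI)/2$ and $\bar V_a\succeq\gamma_aI$. By (2), $\operatorname{tr}(B_a^{-2}\bar V_a^{-1})\le2\gamma_a/(M\tau)$. Therefore
$$\|B_a^{-1}g_a\|^2\le M^2\operatorname{tr}(B_a^{-2}\bar V_a^{-1})\frac D{\gamma_a}\le\frac{2MD}\tau\le\frac{\Lambda^2}4,$$
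$$\sum_a\mathbb E\|B_a^{-1}g_a\|^2\le M\sum_a\operatorname{tr}(B_a^{-2}\bar V_a^{-1})\le2 .$$
So (7) applies to both $g_a$ and $-2g_a$, and
$$\sum_a\mathbb E\big[\varphi_a(g_a)+\tfrac12\varphi_a(-2g_a)\big]\le56\tau\big(\tfrac32+6\big)=420\tau.\tag{8}$$

*Step 3: comparison with the action played.* Let $\bar u_a=\mathbb Eu_a$. Evaluating at $\hat\pi$ gives $\mathbb Eh_a(Z_a-\theta_a)\ge\Phi^+-\theta_a^\top\bar u_a$. Equivalently,
$$\theta_a^\top(u_a^0-\bar u_a)\le\mathbb E\big[\varphi_a(Z_a-\theta_a)-\varphi_a(Z_a)\big].$$
On $\{\lambda_a=\Lambda\}$ the integrand is at most $2$, by Assumption 1.1. Elsewhere it is at most $\frac12\varphi_a(2Z_a)+\frac12\varphi_a(-2\theta_a)$, by convexity.

Doubling a scale divides its probability by four. So (6) gives $\mathbb E[\varphi_a(2Z_a)\mathbf 1\{\lambda_a<\Lambda\}]\le4\tau/K$. Also $\varphi_a(-2\theta_a)\le\mathbb E\varphi_a(-2g_a)$ by Jensen's inequality. Using $\Lambda^{-2}\le\tau$, we conclude that
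$$\sum_a\theta_a^\top(u_a^0-\bar u_a)\le3\tau+\tfrac12\sum_a\mathbb E\varphi_a(-2g_a).\tag{9}$$

*Step 4: the new potential.* Rounding changes every score by at most $\sqrt{dD}/(DT)\le\tau$. Suppose a triple is appended for arm $a$. Use the fixed matrices on $S$, and delete the perturbations and penalties of $c_t$. This shows that $\Phi(H',S)\le h_a(g_a)+\tau$. If nothing is appended, then $\Phi(H',S)\le\Phi^+$ by (4). In both cases
$$\Phi(H',S)\le\Phi^++\tau+\sum_a\big[g_a^\top u_a^0+\varphi_a(g_a)\big].$$
Taking expectations and using (8) and (9),
$$\mathbb E\Phi(H',S)\le\Phi^++\sum_a\theta_a^\top\bar u_a+424\tau .$$
The learner follows the leader with probability at least $1-\tau$. Hence $\sum_a\theta_a^\top\bar u_a\le\mathbb Ey_t+2\tau$. ∎

### B.2 Bound the Instability of a Set

Let $s=1+\log_2\Lambda$ be the number of nonzero scales. Then $s\le C\ell$ and $\mathbb E\lambda_i^2=s/(2K)$.

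**Lemma 2.** *For every list $H$ and every multiset $S$ with $|S|\le T$,*
$$\sum_{c\in S}p(c;H,S)\le n:=\frac{36MsKD^2L}{\tau^2}+1 .$$

*Proof.* The indices with $\gamma_i=\gamma_0$ contribute at most $KT\gamma_0/\tau\le1$ to $\sum_i\gamma_i/\tau$. In the rest of the proof, $i$ ranges over the other indices. For these, (2) holds with equality. Writing $V_i=\Sigma_i+\gamma_iI$, we have
$$W_i:=\operatorname{tr}(B_i^{-2}V_i^{-1})=\frac{\gamma_i}{M\tau}.$$
Let $\beta=\tau/(6Ds)=K\kappa/(6s)$ and $A_i=\beta B_i^{-1}V_i^{-1}$. Define
$$f(\pi)=\sum_i\Big[\lambda_i\xi_i^\top A_i\pi_i-\frac s{2K}\|A_i\pi_i\|^2\Big].$$
We bound $\mathbb Ef(\hat\pi)$ from both sides.

*Upper bound.* We have $\|A_i\|_{\rm op}^2\le\beta^2W_i/\gamma_i=\beta^2/(M\tau)$ and $\Lambda^2<32MD/\tau$. So $\Lambda\|A_i\pi_i\|\le1$. Using $e^{z/2}\le1+z$ on $[0,1]$, we get for each fixed $\pi$
$$\mathbb E\,e^{\lambda_i\xi_i^\top A_i\pi_i}=\mathbb E\,e^{\lambda_i^2\|A_i\pi_i\|^2/2}\le1+\frac s{2K}\|A_i\pi_i\|^2 .$$
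By independence, $\mathbb Ee^{f(\pi)}\le1$. Let $\Pi'$ be the cover from Assumption 1.3 on the contexts of $S$. Then
$$\mathbb E\max_{\Pi'}f\le\ln\sum_{\pi\in\Pi'}\mathbb Ee^{f(\pi)}\le L .$$
Since $\|A_i\|_{\rm op}\le1/(6Ds)$, replacing any $\pi$ by its representative in $\Pi'$ changes $f$ by at most
$$\frac1T\sum_i\Big[\frac{\lambda_i\|\xi_i\|}{6Ds}+\frac{s\sqrt D}{K(6Ds)^2}\Big].$$
There are at most $KT$ indices, so this has expectation at most $1$. Thus $\mathbb Ef(\hat\pi)\le L+1\le2L$.

*Lower bound.* By (3),
$$\mathbb E[\lambda_i\xi_i^\top A_iu_i]=\kappa\operatorname{tr}\big(A_i(B_i^{-1}-B_i/b^2)\big)=\beta\kappa\big(W_i-\operatorname{tr}(V_i^{-1})/b^2\big)\ge\tfrac12\beta\kappa W_i .$$
The last step uses $\operatorname{tr}(V_i^{-1})/b^2\le d/(\gamma_0b^2)\le\gamma_0/M\le W_i/2$. Since $\Sigma_i\preceq V_i$, we also have
$$\frac s{2K}\mathbb E\|A_iu_i\|^2\le\frac s{2K}\beta^2W_i=\tfrac1{12}\beta\kappa W_i .$$
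Hence $\mathbb Ef(\hat\pi)\ge\frac13\beta\kappa\sum_iW_i$.

Combining the two bounds,
$$\sum_i\frac{\gamma_i}\tau=M\sum_iW_i\le\frac{6ML}{\beta\kappa}=\frac{36MsKD^2L}{\tau^2}.\qquad∎$$

### B.3 Bound the Number of Passed Rounds

Call the pair $(a,\tilde g)$ in a stored triple its *mark*. Let $Q$ be the number of possible marks. The next lemma is the only step that uses diversity.

**Lemma 3.** *The final state $(H,S)$ of a layer satisfies*
$$\mathbb E|S|\le3\sqrt{Tn/\sigma}+1+\ln(2TQ/\sigma)\,\mathbb E|H| .$$

*Proof.* A *pattern* specifies the $k$ rounds in which anchors are added, the $r$ other rounds in which triples are appended, and the $r$ marks. For given $k$ and $r$ there are at most $(T^k/k!)(TQ)^r$ patterns.

Fix a pattern. While the run follows it, the state of the layer is determined by the contexts in its $k+r$ rounds. Denote the anchors in order of arrival by $z_1,\dots,z_k$. Let $H_{(i)}$ be the list at the time $z_i$ arrives. With the marks fixed, $H_{(i)}$ is a function of the other $r$ contexts alone.

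Given the past and the current context, the layer adds $z_i$ with probability at most $p(z_i;H_{(i)},\{z_1,\dots,z_i\})$. By Assumption 1.5, $\mathbb E[F(c_t)\mid\mathcal F_{t-1}]\le\sigma^{-1}\int F\,d\mu$ for every $F\ge0$ determined by the past. Apply these two facts one round at a time, from the last round to the first, and bound all other conditional probabilities by $1$. This gives
$$\mathbb P[\text{pattern}]\le\sigma^{-k-r}\int\prod_{i=1}^kp\big(z_i;H_{(i)},\{z_1,\dots,z_i\}\big)\,d\mu^{\otimes(k+r)}.\tag{10}$$

Fix the other $r$ contexts. For a collection $Z$ of $i$ points, let $\Psi_i(Z)$ be the sum, over all $i!$ orderings of $Z$, of the product of the first $i$ factors in (10). Put $\Psi_0=1$. Since $p$ ignores the order of the anchors, separating the last point gives
$$\Psi_i(Z)=\sum_{z\in Z}p(z;H_{(i)},Z)\,\Psi_{i-1}(Z-z).$$
Lemma 2 and induction yield $\Psi_k\le n^k$. The measure $\mu^{\otimes k}$ is invariant under permutations, so the integral in (10) is at most $n^k/k!$.

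Let $\chi=\sqrt{Tn/\sigma}$. Summing over patterns,
$$\mathbb P[|S|=k,\ |H|=r]\le\frac{\chi^{2k}}{(k!)^2}\Big(\frac{TQ}\sigma\Big)^r .$$
Consequently
$$\mathbb E\Big[4^{|S|}(2TQ/\sigma)^{-|H|}\Big]\le\sum_k\frac{(2\chi)^{2k}}{(k!)^2}\sum_r2^{-r}\le2e^{4\chi}.$$
Take logarithms, apply Jensen's inequality and divide by $\ln4$. ∎

### B.4 Put Everything Together

If $\sigma<1/T$, the theorem follows from $R_T(\pi)\le2T$. So assume $\sigma\ge1/T$.

Since $\|g\|\le M\sqrt D/\gamma_0$, each coordinate of $\tilde g$ takes at most $5MKD^2T^3\le250(KDT)^5$ values. Hence
$$\ln(2TQ/\sigma)\le d\ln\big(500(KDT)^7\big)\le12d\ell\le M/4 .$$
Layer $j$ ends with $|S_j|=N_{j+1}$, where $N_{\bar j+1}$ counts the rounds that pass every layer. It also has $\mathbb E|H_j|\le\mathbb EN_j/M$. Let $n_j$ be the value of $n$ at $\tau=\tau_j$. Lemma 3 gives
$$\mathbb EN_{j+1}\le3\sqrt{Tn_j/\sigma}+1+\mathbb EN_j/4 .$$
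Put $\alpha_j=\tau_j\mathbb EN_j$ and $U=\ell D\sqrt{dKLT/\sigma}$. Then $\alpha_0=1$ and $\alpha_{j+1}\le CU+\alpha_j/2$. It follows that
$$\alpha_j\le CU\quad\text{for }0\le j\le\bar j+1.\tag{11}$$

Fix $\pi$, and let $\mathcal T_j$ be the set of rounds served by layer $j$. The potential of the layer starts at $0$. By (4) and Lemma 1,
$$\mathbb E\,G_{H_j}(\pi)\le\mathbb E\,\Phi(H_j,S_j)\le\mathbb E\sum_{t\in\mathcal T_j}y_t+C\ell\,\alpha_j .$$
The estimates and the rounding are unbiased, so
$$\mathbb E\,G_{H_j}(\pi)=\mathbb E\sum_{t\in\mathcal T_j}\sum_a\theta_t(a)^\top\pi_a(c_t).\tag{12}$$
Thus the rounds in $\mathcal T_j$ contribute at most $C\ell\alpha_j$ to the expected regret. The rounds served by no layer contribute at most $2\mathbb EN_{\bar j+1}\le4\alpha_{\bar j+1}$. There are at most $\ell$ layers, so (11) gives $\mathbb ER_T(\pi)\le C\ell^2U$.

Finally, suppose $(c_t,\theta_t)_{t\le T}$ is drawn before play. Then (12) holds conditionally on this sequence, so it holds for the best policy in hindsight. No other step requires $\pi$ to be fixed. ∎

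## C Polynomial-Time Implementation

Let $P$ denote a polynomial in $K,D,T$ that may change between occurrences. Given $\varepsilon>0$, we simulate one visit to a layer in time $\mathrm{poly}(K,D,T,1/\varepsilon)$, with total variation error at most $P\varepsilon$.

*The matrices.* By (5), $\|B_i\|_F\le b\sqrt d$. The left side of (3) has norm at most $D$, so $\|B_i^{-1}\|_{\rm op}\le2D/\kappa$. The minimizer therefore lies in the convex set
$$\frac\kappa{2D}I\preceq B_i\preceq b\sqrt d\,I\quad\text{for all }i.$$
This set has diameter at most $P$, and projection onto it amounts to clipping eigenvalues. On this set, one oracle call gives an unbiased stochastic gradient of (1) with second moment at most $P$.

Averaged projected stochastic gradient descent then has expected suboptimality at most $P/\sqrt N$ after $N$ steps (Nemirovski et al., 2009). The objective is $\kappa/b^2$-strongly convex. By Markov's inequality, polynomially many steps give matrices within $\varepsilon$ of the minimizer with probability at least $1-\varepsilon$.

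*The leader.* All eigenvalues of the matrices are at least $1/P$. By Pinsker's inequality, the exact and approximate laws of $(Z_i)_i$ are within $P\varepsilon$ in total variation. The oracle is a fixed map, so the same holds for the laws of the leader. Averaging over polynomially many leaders estimates each $\Sigma_a$ to within $P\varepsilon$, except with probability $P\varepsilon$.

*The exploration rates.* Consider the function
$$\gamma\mapsto\gamma-M\tau\operatorname{tr}\big(B_a^{-2}(\Sigma_a+\gamma I)^{-1}\big)\quad\text{on }[\gamma_0,\infty).$$
Its slope is at least $1$, and the errors above change it uniformly by at most $P\varepsilon$. Bisection therefore finds $\gamma_a$ to within $P\varepsilon$.

*The update.* All probabilities in steps 2 and 3 of the algorithm are now accurate to $P\varepsilon$. So is $g$, because $\bar V_a\succeq\gamma_0I$. The random roundings of two vectors at distance $\delta$ can be coupled to agree except with probability $dDT\delta$.

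Thus the exact and simulated visits can be coupled to give the same action and the same new state, except with probability $P\varepsilon$. States consist only of observed contexts, arms and grid vectors, so numerical errors do not accumulate. There are at most $T\ell$ visits. An inverse polynomial $\varepsilon$ therefore makes the two runs identical with probability at least $1-1/T$. Their expected regrets differ by at most $4$. This completes the proof of Theorem 1. ∎

## D Proof of Theorem 2

*The class.* The contexts are a null context and the pairs $(i,v)$, where $i\in[m]$ and $v$ is a finite string over $[K]$. A policy $\pi_w$ is indexed by $m$ infinite strings $w_1,\dots,w_m$. If $v$ is a prefix of $w_i$, then $\pi_w(i,v)$ is the next symbol of $w_i$. At all other contexts $\pi_w$ plays arm $1$.

Fix $T$ contexts and an index $i$. The behavior of $\pi_w$ on those of the form $(i,v)$ is determined by the longest prefix of $w_i$ among them, if there is one, and by the symbol that follows it. This leaves at most $KT+1$ possibilities for each $i$. So Assumption 1.3 holds with $L=m\ln(KT+1)$.

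*The environment.* Set
$$N=\Big\lceil\sqrt{\frac T{\sigma mK}}\Big\rceil,\qquad h=\lfloor K/2\rfloor,\qquad\eta=\min\Big\{1,\frac1{2\sigma N}\Big\}.$$
Draw the symbols of $w$ independently and uniformly. At a non-null context $c$, the reward is $1$ for arm $\pi_w(c)$ and $0$ for the other arms. At the null context all rewards are $0$.

For each $i$, form a queue of the contexts $(i,v)$, where $v$ runs through the prefixes of $w_i$ of lengths $0,\dots,N-1$. List them in this order, each repeated $h$ times. In each round, with probability $\eta$, choose $i$ uniformly and remove and present the next element of queue $i$. Otherwise, or if that queue is empty, present the null context.

Let $\mu$ put mass $1/2$ on the null context and mass $1/(2mN)$ on each of the $mN$ queued contexts. In any round a queued context has conditional probability at most $\eta/m\le1/(2\sigma mN)$. Since $\sigma\le1/2$, Assumption 1.5 holds for every $w$.

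*The regret.* Condition on the schedule of queue choices, which is independent of $w$. While a context is at the head of its queue, the learner learns about the correct arm only by trying arms at that context. The correct arm is uniform, so it is among the first $h$ tries with probability at most $h/K\le1/2$. Every non-null round therefore has expected regret at least $1/2$.

Queue $i$ supplies $\min\{X,Nh\}$ rounds, where $X$ is binomial with mean $T\eta/m$. For any binomial $X$ and any $k\ge1$,
$$\mathbb E\min\{X,k\}\ge\tfrac12\min\{\mathbb EX,k\}.$$
To see this, reduce by monotonicity to the case $\mathbb EX\le k$. Then use $\min\{X,k\}\ge X-X^2/(4k)$ and $\mathbb EX^2\le2k\,\mathbb EX$.

The expected regret against $\pi_w$ is thus at least $\frac14\min\{T\eta,mNh\}$. Since $h\ge K/3$, we have $mNh\ge\frac13\sqrt{mKT/\sigma}$. If $N=1$, then $\eta=1$. Otherwise $N\le2\sqrt{T/(\sigma mK)}$, so $T\eta\ge\min\{T,\frac14\sqrt{mKT/\sigma}\}$. This proves the bound on average over $w$, and hence for some fixed $w$. ∎

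## E Proof of Corollary 1

For the first bound, take the supremum of the density of $\mathcal N(\bar c,\omega^2I)$ over $\bar c\in[-\rho,\rho]^q$. It integrates to
$$\Big(1+\frac{2\rho}{\omega\sqrt{2\pi}}\Big)^q\le\Big(1+\frac\rho\omega\Big)^q .$$
Normalize it to obtain $\mu$, and apply Theorem 1.

For the second bound, let $\mu=\mathcal N(0,\omega^2I)$. The log-density of the law of $c_t$ with respect to $\mu$, evaluated at $c_t$, is
$$\frac{\|\bar c_t\|^2}{2\omega^2}+\frac{\bar c_t^\top\zeta_t}\omega .$$
The event $\bar c_t^\top\zeta_t\le2\rho\sqrt{\ln T}$ has conditional probability at least $1-T^{-2}$. Modify the environment by conditioning each $\zeta_t$ on this event. The modified environment satisfies Assumption 1.5 with
$$\frac1\sigma=2\exp\Big(\frac{\rho^2}{2\omega^2}+\frac{2\rho}\omega\sqrt{\ln T}\Big).$$
The original and modified runs can be coupled to agree with probability at least $1-1/T$, so their expected regrets differ by at most $4$. The algorithm uses neither $\mu$ nor $\sigma$, so both bounds hold at once. ∎
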